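# Repair Is Not a Ranking: The Worst-Case Cost of One Verification Order for All Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one ranking of the training labels serve every verification budget? For error detection it can. We show that for worst-group accuracy (WGA) it cannot in general, even when the groups, the errors, and the effect of every correction are known, and we determine the worst-case loss. Our main setting is additive: each correction shifts each group's accuracy by a fixed amount, with clipping to $[0,1]$. Bounds in this setting hold up to a rounding term that vanishes when individual shifts are sufficiently small.

Suppose the best amount of cleaning beats no cleaning by $\alpha$ and full cleaning by $\beta$. The minimax regret of an ordering of the errors, against the best equally large set of corrections, is then

$$\max\{\alpha/e,\ \beta/e,\ \sqrt{\alpha\beta/e}\}.$$

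This reaches $1/\sqrt e\approx60.7$ percentage points (pp), and it is approached with two groups and logistic regression on three features. The formula comes from a pricing game that gives the exact worst-case regret for every concave curve of optimal WGA against budget. If a randomized ranking may also query correct labels, and enough of them exist, the minimax regret over arbitrary retraining rules is $1/e\approx36.8$ pp. No constant budget multiplier lowers it further.

## 1 Introduction

The best corrections to make with a small budget can be ones that a larger budget should avoid. Consider two groups with accuracies of 40% and 90%, and two kinds of label error.

- The first kind has 100 members. Correcting them raises the first group by 30 pp and lowers the second by 20 pp.
- The second kind has 500 members. Correcting them raises the first group by 50 pp and leaves the second unchanged.

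Effects are spread evenly within each kind. The best WGA is 70% with 100 queries and 90% with 500. A ranking whose top 100 contains a fraction $x$ of the first kind loses at least $20(1-x)$ pp at the small budget and $20x$ pp at the large one. Every ranking therefore loses at least 10 pp at one of them.

Anonymous (2027) shows that detection precision is a poor guide to WGA after retraining, and constructs an instance in which hidden group structure costs a perfect detector nearly 50 pp. Most policies in that study, including Loss, NoiseScore, TracIn-CP and RepairValue, score the examples once and verify the top $B$. The example above hides nothing from the policy, so its loss comes from this format alone. We ask: *if the groups, the errors, and the effects of all corrections were known, how much repair would still be lost by committing to one ranking?*

We make three contributions.

1. **An exact reduction from unknown budgets to unknown prices.** For additive repair, a small zero-sum game bounds the regret of the best ordering of the errors, up to rounding. The bound is tight for every concave curve of optimal WGA (Section 3).
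2. **Sharp limits under perfect detection and known groups.** In the same setting, we obtain the minimax regret in closed form. When optimal WGA is nondecreasing and the budgets span a factor $\Lambda$, the best guaranteed share of the optimal gain is $(1+o(1))\ln\ln\Lambda/\ln\Lambda$. Two groups suffice for both lower bounds (Section 4).
3. **A provable benefit of imperfect precision.** Allowing a randomized ranking to spend queries on a sufficient supply of correct labels reduces the minimax regret to $1/e$, with no additivity assumption (Section 5).

## 2 Setting

### 2.1 Rankings and Their Regret

We use the protocol of Anonymous (2027). Among $N$ training examples, a set $\mathcal E$ of $n$ is mislabeled. Querying a set $Q$ corrects every label in $Q\cap\mathcal E$. Write $W(Q)$ for the WGA of the retrained model.

A *ranking* is a permutation of all the examples. A *cleaning order* is a permutation of $\mathcal E$, so it has 100% detection precision at every budget. In either case, $Q_\sigma(B)$ denotes the first $B$ entries of $\sigma$. Both may be randomized and may depend on the entire instance, including the groups. A sequential policy that is not told its final budget also produces a ranking.

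Fix budgets $0=B_0<B_1<\dots<B_m<B_{m+1}=n$ with $m\ge2$, and put $t_j=B_j/n$. Taking $m=n-1$ covers all budgets at once. The *frontier* and the *regret* of a cleaning order are

$$F_j=\max_{Q\subseteq\mathcal E,\ |Q|=B_j}W(Q),\qquad \mathrm{Reg}(\sigma)=\max_j\big(F_j-\mathbb E\,W(Q_\sigma(B_j))\big).\tag{1}$$

We call the frontier concave if the linear interpolation of the points $(t_j,F_j)$, $0\le j\le m+1$, is concave.

### 2.2 Additive Repair

An instance with $K$ groups is *additive* if

$$\mathrm{Acc}_g(Q)=\mathrm{clip}_{[0,1]}\Big(b_g+\sum_{i\in Q\cap\mathcal E}a_{ig}\Big),\qquad g=1,\dots,K,\tag{2}$$

where the unclipped values are nonnegative at $Q=\varnothing$ and $Q=\mathcal E$. The effects $a_{ig}$ may have either sign.

The two-world construction of Anonymous (2027) is additive, and that paper's first-order analysis uses the same linear form for group losses. Additivity favors rankings: with one group, sorting the errors by effect is optimal at every budget.

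We measure the granularity of an instance by the *rounding term*

$$\rho=\max_{i,g}|a_{ig}|\cdot\sqrt{2n\ln\big(2(K+1)n\big)}.\tag{3}$$

When effects are $O(1/n)$, this is $O(\sqrt{\ln(Kn)/n})$.

Every additive instance can be approximated, uniformly over $Q$, by $\ell_2$-regularized logistic regression on $K+1$ features (Appendix A.2). Our lower bounds therefore also hold for logistic retraining. As in the two-world construction, the training and test distributions in this realization differ.

## 3 An Unknown Budget Acts as an Unknown Price

Suppose that correcting a fraction $t$ of the errors costs $rt$, where the price $r$ may be any real number. The optimal batch for budget $B_j$ then has net value

$$u_j(r)=F_j-rt_j.$$

A cleaner commits to one batch $i\in[m]$ before learning the price. Afterwards it takes the best of three options: correct nothing, correct that batch, or correct everything. For a distribution $w$ on $[m]$, define

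$$H_w(r)=\sum_{i=1}^m w_i\max\{u_0(r),u_i(r),u_{m+1}(r)\},$$

$$\delta(F)=\min_w\ \sup_{r\in\mathbb R}\Big[\max_{0\le j\le m+1}u_j(r)-H_w(r)\Big].\tag{4}$$

The bracket is piecewise linear in $r$, so (4) is a finite linear program. It depends on the instance only through the frontier.

**Theorem 1 (Exact regret for a given frontier).**

*(a) Every additive instance has a deterministic cleaning order with regret at most $\delta(F)+\rho$.*

*(b) Let $F$ be a concave frontier with rational $t_j$ and values in $[0,1]$, and let $\varepsilon>0$. There is an additive instance with this frontier, finitely many groups, and $\rho\le\varepsilon$ on which every randomized cleaning order has regret at least $\delta(F)-\varepsilon$.*

**Mechanism of the order.** Each optimal batch defines a route with two legs: correct the batch, then correct the rest. Give route $i$ weight $w_i$, and traverse all $2m$ legs in decreasing order of WGA change per query. At any budget, the slope of the current leg serves as a price at which every route is at its best stopping point. Part (b) shows that no other strategy does better in the worst case (Appendix B).

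**Two budgets.** Suppose $m=2$ and the frontier is strictly concave. Let $D_j$ be the height of $(t_j,F_j)$ above the chord joining its two neighbors. Then

$$\delta(F)=\frac{D_1D_2}{D_1+D_2}.\tag{5}$$

Budgets of 2% and 10% under 20% noise correspond to $(t_1,t_2)=(0.1,0.5)$. For the frontier $(0,0.6,1,1)$, Equation (5) gives $1/7$, or about 14 pp.

## 4 Known Groups Still Leave an Ordering Cost

### 4.1 The Minimax Regret

Define the gaps from the top of the frontier to its two ends, and a constant that increases to $1/e$:

$$\alpha=\max_{0\le j\le m+1}F_j-F_0,\qquad \beta=\max_{0\le j\le m+1}F_j-F_{m+1},\qquad c_m=(1-1/m)^m.$$

**Theorem 2 (Minimax regret of a cleaning order).** *Every additive instance has a deterministic cleaning order with*

$$\mathrm{Reg}(\sigma)\le\max\{c_m\alpha,\ c_m\beta,\ \sqrt{c_m\alpha\beta}\}+\rho.\tag{6}$$

*Conversely, let $\alpha,\beta\in[0,1]$ and $\varepsilon>0$. There are a two-group additive instance and a set of budgets, with these gaps and $\rho\le\varepsilon$, on which every randomized cleaning order has*

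$$\mathrm{Reg}(\sigma)\ge\max\{\alpha/e,\ \beta/e,\ \sqrt{\alpha\beta/e}\}-\varepsilon.\tag{7}$$

*For a fixed number $m$ of suitably placed budgets, the maximum in (6) is tight in the same sense when $\alpha\beta=0$, and when $\alpha=\beta$ with $m$ even.*

**Mechanism of the lower bound.** Early corrections help the first group by using up the second group's slack. A small pivot block of errors can supply one unit of slack. Raising the gain by $df$ when the optimal gain is $f$ consumes $df/f$ of it. Staying within $D$ of the rising frontier thus requires correcting a fraction $\ln(\alpha/D)$ of the pivot.

Near full cleaning, the same argument runs backwards with the groups exchanged. It requires leaving a fraction $\ln(\beta/D)$ of the pivot uncorrected. A correction cannot be undone, so the two fractions sum to at most one. For $D\le\min\{\alpha,\beta\}$, this gives $D\ge\sqrt{\alpha\beta/e}$. Appendices C and D contain the proofs.

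**The two extremes.** If full cleaning is optimal, then $\beta=0$ and the worst-case loss is a $1/e$ share of the total gain. The largest loss, $1/\sqrt e$, occurs when partial cleaning can be perfect while both the uncorrected and the fully corrected model have zero WGA. In the logistic realization, the two groups can be taken to be the two classes, so no latent attribute is involved.

### 4.2 The Share of the Optimal Gain

Additive regret can overlook small budgets, where all gains are small. We therefore also compare gains by their ratio.

**Theorem 3 (Guaranteed share).** *Consider additive instances with $F_0\le\dots\le F_{m+1}$ and $B_m/B_1\le\Lambda$. If $p$ is a positive integer with $p^p\ge\Lambda$, some deterministic cleaning order satisfies*

$$W(Q_\sigma(B_j))-F_0\ge\frac{F_j-F_0}{p}-\rho\qquad\text{for all }j\in[m].$$

*As $\Lambda\to\infty$, the resulting share $(1+o(1))\ln\ln\Lambda/\ln\Lambda$ is optimal, even for randomized orders on two-group instances with arbitrarily small $\rho$.*

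## 5 Remedies: Idle Queries and Withheld Corrections

A ranking can pause its corrections by querying labels that it knows to be right. We compare such rankings with the stronger benchmark $W_j^\star=\max_{|Q|\le B_j}W(Q)$, which corresponds to the group-aware oracle of Anonymous (2027).

**Theorem 4 (Minimax regret with idle queries).**

*(a) For any retraining rule, if at least $B_m$ training labels are correct, some randomized ranking satisfies*

$$W_j^\star-\mathbb E\,W(Q_\sigma(B_j))\le c_m<1/e\qquad\text{for all }j\in[m].$$

*(b) For every $m\ge2$, integer $\gamma\ge1$ and $\varepsilon>0$, there are a two-group additive instance with $\rho\le\varepsilon$ and a set of $m$ budgets such that every randomized ranking has*

$$\max_{j\in[m]}\big(W_j^\star-\mathbb E\,W(Q_\sigma(\gamma B_j))\big)\ge c_m-\varepsilon.$$

*The instance may contain arbitrarily many correct labels, and its fully corrected model has 100% WGA.*

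**The cost of perfect precision.** A ranking that lists all errors first can be forced to lose nearly 60.7 pp. A ranking that may waste queries need never lose more than $1/e$ in expectation, even against the stronger benchmark. Perfect precision can thus conflict with repair for a fully informed policy.

**Separating verification from correction.** Part (b) depends on the rule that every verified error is corrected. Suppose the cleaner may choose which verified corrections to apply. Following the standard doubling argument (Chrobak et al., 2008), list optimal sets for budgets $1,2,4,\dots$ in turn. The first $4B$ entries contain an optimal set for some budget at least $B$. A fourfold budget then removes all regret, for any retraining rule. Under mandatory correction, no constant multiplier improves the worst case.

## 6 Related Work

**Label verification and data ranking.** The 50 pp bound of Anonymous (2027) concerns one budget and hidden groups, whereas ours concern several budgets and known groups. The closest work on rankings is by Chi et al. (2026), who optimize a data-selection order for average utility across budgets. They show that semivalue rankings are optimal for linear utilities and give curvature-dependent guarantees for monotone submodular ones. Hu et al. (2024) trace failures of influence rankings to estimation error and non-additivity. Our lower bounds need only the minimum of two exactly known, clipped linear utilities, and they hold for the best possible order.

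**Incremental maximization.** For monotone accountable objectives, one order achieves competitive ratio $(3+\sqrt5)/2$ at all cardinalities (Bernstein et al., 2022), and a randomized order achieves 1.772 (Disser et al., 2023). For non-monotone submodular objectives, the deterministic ratio is unbounded (Disser et al., 2025). Worst-group repair is in general neither monotone nor submodular, so these results do not cover it. Theorems 1–3 give matching upper and lower bounds for its additive form.

**Robust pricing.** The constant $1/e$ and the density $df/f$ appear in minimax-regret monopoly pricing (Bergemann & Schlag, 2008). Our one-sided weights are a discrete form of that solution, and Theorem 4(a) applies the same idea directly. Sorting legs by slope is the classical construction of a Minkowski sum of convex polygons. To our knowledge, the exact reduction in Theorem 1, the two-ended formula, and the two-group lower bounds are new.

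## 7 Discussion and Conclusion

Better detectors, better influence estimates, and group annotations can all improve a verification score. A loss can remain after all three are perfect, because optimal sets of corrections need not be nested. A policy that succeeds at one budget can consequently fail at another without any estimation error.

These are worst-case results, and the extremal instances use widely separated budgets. We do not claim that they explain the cross-budget failure on CivilComments reported by Anonymous (2027). Our upper bounds also assume access to an optimal batch at each budget.

**Future directions.** Two questions remain: the exact regret when no correction harms any group, and the size of $\delta(F)$ for frontiers estimated on real datasets.

## References

Anonymous. Detection is not repair: Evaluating budgeted label verification for group robustness. Under review at ICLR, 2027.

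D. Bergemann and K. Schlag. Pricing without priors. *Journal of the European Economic Association*, 2008.

A. Bernstein, Y. Disser, M. Groß, and S. Himburg. General bounds for incremental maximization. *Mathematical Programming*, 2022.

H. Chi, Q. Wu, Z. Zhou, J. Light, E. Dodwell, and Y. Ma. Unifying and optimizing data values for selection via sequential decision-making. *ICML*, 2026. arXiv:2502.04554.

M. Chrobak, C. Kenyon, J. Noga, and N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.

Y. Disser, M. Klimm, K. Schewior, and D. Weckbecker. Incremental maximization via continuization. arXiv:2305.01310, 2023.

Y. Disser, M. Klimm, A. Lutz, and L. Strubberg. Incremental-decremental maximization. arXiv:2508.14516, 2025.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

Y. Hu, P. Hu, H. Zhao, and J. Ma. Most influential subset selection: Challenges, promises, and beyond. *NeurIPS*, 2024.

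## A Rounding and Logistic Retraining

### A.1 From Fractional Corrections to an Order

For $x\in[0,1]^{\mathcal E}$, define

$$V(x)=\min\Big\{1,\ \min_g\Big(b_g+\sum_i a_{ig}x_i\Big)\Big\}.$$

This function is concave, and $W(Q)=\max\{V(\mathbf 1_Q),0\}$ for $Q\subseteq\mathcal E$. The endpoint condition following (2) gives $V(\mathbf 0)=F_0$ and $V(\mathbf 1)=F_{m+1}$.

**Lemma 5.** *Let $x(0)\le\dots\le x(n)$ lie in $[0,1]^{\mathcal E}$, with $\sum_i x_i(B)=B$. Some cleaning order satisfies $W(Q_\sigma(B))\ge V(x(B))-\rho$ for all $B$.*

*Proof.* Draw independent uniform variables $U_i\in(0,1]$, and form the nested sets $S_B=\{i:U_i\le x_i(B)\}$. Put $\kappa=\max|a_{ig}|$ and $\nu=\sqrt{(n/2)\ln(2(K+1)n)}$.

Hoeffding's inequality (1963) states that a sum of $n$ independent variables, each confined to an interval of length $\kappa$, deviates from its mean by more than $\kappa\nu$ with probability at most $2e^{-2\nu^2/n}$. Here this equals $1/((K+1)n)$. Apply it to the $K$ group sums, and with interval length one to $|S_B|$, for each $1\le B<n$. By a union bound, some outcome has none of these deviations.

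Fix that outcome and choose an order in which every $S_B$ is a prefix. Then $Q_\sigma(B)$ and $S_B$ differ in at most $\nu$ entries. Each group sum at $Q_\sigma(B)$ is therefore within $2\kappa\nu=\rho$ of its value at $x(B)$. □

### A.2 Realization by Logistic Regression

Take an additive instance, and write $a_i,b\in\mathbb R^K$ for its effect and baseline vectors. Give error $i$ true label 1, observed label 0, and feature vector $x_i=(a_i/2,0)\in\mathbb R^{K+1}$. Add a correctly labeled positive anchor at $(b+\sum_i a_i/2,\ 1)$, and any number of correctly labeled examples at the origin.

Scale all training features by $\tau>0$. For any fixed $\lambda>0$, let $\theta_Q$ minimize the mean logistic loss plus $\frac\lambda2\|\theta\|^2$, with no intercept. If $y^Q$ denotes the labels after verification, stationarity gives

$$N\lambda\theta_Q=\tau\sum_{i=1}^N\big(y_i^Q-\mathrm{sigmoid}(\tau x_i^\top\theta_Q)\big)x_i.$$

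Hence $\|\theta_Q\|\le\tau\max_i\|x_i\|/\lambda$. As $\tau\to0$, uniformly in $Q$,

$$\frac{2N\lambda}{\tau}\theta_Q\longrightarrow\sum_{i=1}^N(2y_i^Q-1)x_i=\Big(b+\sum_{i\in Q\cap\mathcal E}a_i,\ 1\Big).$$

Let test group $g$ have label 1 and features $(\mathbf e_g,-\xi)$, with $\xi$ uniform on $[0,1]$. For small $\tau$, its accuracy is $\mathrm{clip}_{[0,1]}(\theta_{Q,g}/\theta_{Q,K+1})$, which converges to (2). Negating a group's features and giving it label 0 leaves its accuracy unchanged. Thus, for $K=2$, the groups can be the classes. A uniform error of $\varepsilon$ in $W$ changes any regret by at most $2\varepsilon$. □

## B The Pricing Game: Proof of Theorem 1

### B.1 Attainment

**Lemma 6.** *For every additive instance and distribution $w$ on $[m]$, some deterministic cleaning order satisfies*

$$W(Q_\sigma(B_j))\ge\inf_r\big(H_w(r)+rt_j\big)-\rho\qquad\text{for all }j.$$

*Proof.* Let $C_i=(1-t_i)F_0+t_iF_{m+1}\ge0$ and $\tilde F_i=\max\{F_i,C_i\}$. If $F_i>C_i$, let $y^i$ be the indicator of an optimal set of size $B_i$. Otherwise let $y^i=t_i\mathbf 1$. In both cases, the coordinates of $y^i$ sum to $B_i$ and $V(y^i)\ge\tilde F_i$.

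Route $i$ is the polygonal path $\mathbf 0\to y^i\to\mathbf 1$. Along it, define *size* and *nominal value* by linear interpolation of

$$(0,F_0),\qquad(t_i,\tilde F_i),\qquad(1,F_{m+1}).$$

By concavity, $V$ is at least the nominal value. Since $\tilde F_i\ge C_i$, the slope of the first leg is at least that of the second. For any $r$, the maximum along the route of nominal value minus $r$ times size equals $\max\{u_0(r),u_i(r),u_{m+1}(r)\}$. Replacing $F_i$ by $C_i$ does not affect this maximum, because $C_i-rt_i$ is a convex combination of $u_0(r)$ and $u_{m+1}(r)$.

Discard routes of weight zero. Traverse the remaining legs one at a time in nonincreasing order of slope, putting first legs before second legs in ties. Let $\xi_i$ be the current position on route $i$, and set $x=\sum_iw_i\xi_i$. Then $x$ increases continuously from $\mathbf 0$ to $\mathbf 1$. Let $x(B)$ be its position when its coordinates sum to $B$.

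At $x(B_j)$, let $r$ be the slope of the current leg. Every leg of larger slope is complete, and no leg of smaller slope has begun. Each route is therefore at a maximizer of nominal value minus $r$ times size. Averaging over routes and using concavity gives $V(x(B_j))-rt_j\ge H_w(r)$. Now apply Lemma 5. □

For an optimal $w$ in (4), we have $H_w(r)+rt_j\ge F_j-\delta(F)$ for all $r$ and $j$. This proves part (a).

### B.2 A Matching Instance

**Construction.** Partition the errors into cells indexed by $S\subseteq[m]$, with relative sizes

$$\mu_S=\prod_{i\in S}t_i\prod_{i\in[m]\setminus S}(1-t_i).$$

Describe a set of corrections by its *profile* $x$, where $x_S$ is the corrected fraction of cell $S$. Its relative size is $t(x)=\sum_S\mu_Sx_S$.

Let $y^0=\mathbf 0$, $y^{m+1}=\mathbf 1$, and $y^i_S=\mathbf 1\{i\in S\}$ for $i\in[m]$. Then $t(y^i)=t_i$. These profiles are affinely independent, so they span a simplex $\Sigma$. Let $\phi$ be the affine function on $\Sigma$ with $\phi(y^i)=F_i$.

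Let $\hat F$ be the concave interpolation of the frontier, with Lipschitz constant $L$. For $M>L$, put

$$V_M(x)=\max_{z\in\Sigma}\big(\phi(z)-M\|x-z\|_\infty\big).$$

The hypograph of this finite function is a projection of a polyhedron. Thus $V_M$ is the minimum of finitely many affine functions, and we take one group for each. For fixed $M$, the effects are $O(1/n)$. Hence $\rho\to0$ as $n$ grows through values that make all cell sizes integers.

Jensen's inequality gives $\phi(z)\le\hat F(t(z))$, and $|t(x)-t(z)|\le\|x-z\|_\infty$. Therefore $V_M(x)\le\hat F(t(x))$, with equality at each $y^i$. The instance is additive and has frontier exactly $F$.

**Every order defines a distribution over batches.** Fix a deterministic order. Let $x^j$ and $W_j$ be its profile and WGA at budget $B_j$, and let $J=\{j\in[m]:W_j>0\}$. For $j\in J$, choose a maximizer $z^j$ in the definition of $V_M(x^j)$. Then

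$$\|x^j-z^j\|_\infty\le1/M,\qquad W_j\le\phi(z^j).$$

Write $\pi^j$ for the barycentric coordinates of $z^j$.

List $y^0$ followed by the points $z^j$ in increasing order of $j$. Since the profiles increase, consecutive points $z,z'$ satisfy $z'_S-z_S\ge-2/M$ for every $S$. Let their coordinates be $\pi,\pi'$, and take $S=\{i\in[m]:\pi'_i<\pi_i\}$. Because $z_S=\pi_{m+1}+\sum_{i\in S}\pi_i$,

$$\pi_0-\pi_0'=(z'_S-z_S)+\sum_{i=1}^m(\pi_i'-\pi_i)_+\ge\sum_{i=1}^m(\pi_i'-\pi_i)_+-\frac2M.$$

Put $\bar\pi_i=\max_{j\in J}\pi_i^j$, taking zero if $J$ is empty. Summing over the at most $m$ steps gives $\sum_{i=1}^m\bar\pi_i\le1+2m/M$. Hence some distribution $w$ on $[m]$ satisfies $\sum_{i=1}^m(\bar\pi_i-w_i)_+\le2m/M$.

**The distribution bounds the order's performance.** Fix $|r|\le L$ and let $h=\max\{u_0(r),u_{m+1}(r)\}$. For every $i$,

$$h\ge(1-t_i)u_0(r)+t_iu_{m+1}(r)\ge-rt_i,$$

so $(u_i(r)-h)_+\le1$. For $j\in J$, it follows that

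$$\phi(z^j)-rt(z^j)=\sum_{i=0}^{m+1}\pi_i^ju_i(r)\le h+\sum_{i=1}^m\pi_i^j(u_i(r)-h)_+\le H_w(r)+\frac{2m}M.$$

Since $|t(z^j)-t_j|\le1/M$,

$$W_j-rt_j\le H_w(r)+\frac{2m+L}{M}.\tag{8}$$

For every other $j$, including the endpoints, (8) follows from $W_j-rt_j\le h\le H_w(r)$.

For a randomized order, take expectations in (8) and put $\bar w=\mathbb Ew$. Since $H_w$ is linear in $w$,

$$\max_j u_j(r)-H_{\bar w}(r)\le\mathrm{Reg}(\sigma)+\frac{2m+L}{M}\qquad(|r|\le L).$$

For $|r|>L$, an endpoint maximizes $u_j(r)$ and the left side is zero. Choosing first $M$ and then $n$ large proves part (b). □

### B.3 Two Budgets

For $m=2$, the bracket in (4) is the larger of

$$w_2\big(u_1-\max\{u_0,u_2,u_3\}\big)_+\quad\text{and}\quad w_1\big(u_2-\max\{u_0,u_1,u_3\}\big)_+.$$

The two positive parts are at most $D_1$ and $D_2$, since a maximum dominates a convex combination of the two neighbors. By concavity, each bound is attained when $r$ is the slope of the corresponding chord. Minimizing $\max\{w_2D_1,w_1D_2\}$ gives (5). □

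## C Closed-Form Upper Bounds

### C.1 Upper Bound in Theorem 2

Let $D=\max\{c_m\alpha,c_m\beta,\sqrt{c_m\alpha\beta}\}$. If $D=0$, an endpoint maximizes $u_j(r)$ at every price, so $\delta(F)=0$. Assume $D>0$, and for $j\in[m]$ define

$$A_0=D,\qquad A_j=\max\{A_{j-1},F_j-F_0\},\qquad w_j^-=1-A_{j-1}/A_j,$$

$$A'_{m+1}=D,\qquad A'_j=\max\{A'_{j+1},F_j-F_{m+1}\},\qquad w_j^+=1-A'_{j+1}/A'_j.$$

The products of $1-w_j^-$ and of $1-w_j^+$ telescope. Therefore

$$\prod_{j=1}^m\big(1-\max\{w_j^-,w_j^+\}\big)\ge\prod_{j=1}^m(1-w_j^-)(1-w_j^+)\ge\frac{D^2}{\max\{D,\alpha\}\max\{D,\beta\}}\ge c_m.$$

By the arithmetic–geometric mean inequality,

$$\sum_j\max\{w_j^-,w_j^+\}\le m-mc_m^{1/m}=1.$$

Choose a distribution $w$ that dominates both $w^-$ and $w^+$.

Whenever $w_i^->0$, we have $A_i=F_i-F_0$. Hence

$$\sum_{i\le j}w_i^-(F_i-F_0)=A_j-D\ge F_j-F_0-D.$$

Also $\sum_{i\le j}w_i^-t_i\le t_j$. For $r\ge0$ and $j\in[m]$, it follows that

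$$H_w(r)\ge u_0(r)+\sum_{i\le j}w_i^-\big(u_i(r)-u_0(r)\big)\ge u_j(r)-D.$$

Likewise, $\sum_{i\ge j}w_i^+(F_i-F_{m+1})\ge F_j-F_{m+1}-D$ and $\sum_{i\ge j}w_i^+(1-t_i)\le1-t_j$. For $r\le0$, these give

$$H_w(r)\ge u_{m+1}(r)+\sum_{i\ge j}w_i^+\big(u_i(r)-u_{m+1}(r)\big)\ge u_j(r)-D.$$

Finally, $H_w\ge\max\{u_0,u_{m+1}\}$. Thus $\delta(F)\le D$, and Theorem 1(a) gives (6). □

### C.2 Upper Bound in Theorem 3

For $s=1,\dots,p$, let $i_s$ be the largest index in $[m]$ with $B_{i_s}\le p^sB_1$. Give each listed index weight $1/p$, counting repetitions.

Fix $j\in[m]$. Take the least $s\ge1$ with $B_j\le p^sB_1$, and put $i=i_s$. Then $F_i\ge F_j$ and $t_j\le t_i\le pt_j$, so $\vartheta=t_j-t_i/p$ lies in $[0,1-1/p]$. For every $r$,

$$H_w(r)\ge\frac{u_i(r)}p+\vartheta u_{m+1}(r)+\Big(1-\frac1p-\vartheta\Big)u_0(r)\ge F_0+\frac{F_j-F_0}{p}-rt_j.$$

Lemma 6 gives the claim. The least admissible $p$ is $(1+o(1))\ln\Lambda/\ln\ln\Lambda$. □

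### C.3 Proof of Theorem 4(a)

Put $A_0=c_m$, $A_j=\max\{c_m,W_j^\star\}$ and $w_j=1-A_{j-1}/A_j$. Then $\prod_j(1-w_j)\ge c_m$, so $\sum_jw_j\le1$ as before.

With probability $w_i$, list the errors of an optimal set for budget $B_i$, then all correctly labeled examples, then the remaining errors. Use any ranking with the leftover probability. Choice $i$ has WGA $W_i^\star$ at every budget $B_j$ with $i\le j\le m$. Since WGA is nonnegative,

$$\mathbb E\,W(Q_\sigma(B_j))\ge\sum_{i\le j}w_iW_i^\star=A_j-c_m\ge W_j^\star-c_m.\qquad\square$$

## D Two-Group Construction and Lower Bounds

### D.1 A Common Instance

Take integers $k,k'\ge0$ with $k+k'=m$. Choose *early gains* $0<f_1\le\dots\le f_k=\alpha$ and *late gains* $0<f_1'\le\dots\le f'_{k'}=\beta$, omitting either list if it is empty. Let $R\ge2$ be an integer at least as large as every ratio of consecutive gains. Let $s$ be a positive integer.

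Both groups start at accuracy $1-\alpha$. The errors form the following blocks, and each block's effect is divided evenly among its members.

| Block | Size | Effect on group 1 | Effect on group 2 |
|---|---|---|---|
| Pivot $P$ | $s$ | $-1$ | $+1$ |
| Early $S_j$, $j\le k$ | $sR^j$ | $f_j+1$ | $f_j-1$ |
| Late $T_j$, $j\le k'$ | $sR^j$ | $1-f'_j$ | $-1-f'_j$ |
| Bulk $Z$ | a large multiple of $s$ | balancing | balancing |

The bulk effects make the total effect on each group $\alpha-\beta$. Both groups thus end at accuracy $1-\beta$.

Early budget $j$ is $s(1+R^j)$. At this budget, $P\cup S_j$ achieves WGA $1-\alpha+f_j$. Late budget $j$ is $n-s(1+R^j)$. At this budget, $\mathcal E\setminus(P\cup T_j)$ achieves $1-\beta+f'_j$. The frontier peaks at 1, so its gaps are $\alpha$ and $\beta$.

Given $\zeta>0$, take $|Z|/s$ large enough that two conditions hold: all early budgets precede all late ones, and any $2sR^m$ bulk members shift each group by at most $\zeta$. Letting $s\to\infty$ afterwards makes $\rho$ arbitrarily small.

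### D.2 Early and Late Budgets Share One Unit of Slack

Put $\eta_j=2f_{j+1}/R+\zeta$ and $\eta'_j=2f'_{j+1}/R+\zeta$, with $f_{k+1}=f'_{k'+1}=0$.

**Lemma 7.** *For every randomized cleaning order, there are $v_i,v_i'\ge0$ with $\sum v_i+\sum v'_i\le1$ such that the expected WGA at early budget $j$ and at late budget $j$ is at most, respectively,*

$$1-\alpha+\eta_j+\sum_{i\le j}v_if_i\qquad\text{and}\qquad1-\beta+\eta'_j+\sum_{i\le j}v'_if'_i.\tag{9}$$

*If $k'=0$, the first bound also holds for any randomized ranking given $\gamma$ times each budget, with $\gamma\eta_j$ in place of $\eta_j$.*

*Proof.* By averaging, it suffices to treat a deterministic order. Let $z$ be the corrected fraction of $P$ at the last early budget, or zero if there is none. Let $x_{ij}$ be the corrected fraction of $S_i$ at early budget $j$. Put $X_j=\sum_{i\le j}x_{ij}$ and $X_0=0$.

At early budget $j$, bound the minimum of the two unclipped accuracies both by their mean and by the second one. At most $2sR^j$ errors have been corrected. The blocks other than $P,S_1,\dots,S_j$ contribute as follows.

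- Late blocks lower both bounds.
- Blocks $S_i$ with $i>j$ do not raise group 2. Each member raises the mean by at most $f_{j+1}/(sR^{j+1})$, for a total of at most $2f_{j+1}/R$.
- The bulk adds at most $\zeta$ to either bound.

The pivot leaves the mean unchanged and adds at most $z$ to group 2. The unclipped minimum is therefore at most

$$1-\alpha+\eta_j+\sum_{i\le j}x_{ij}f_i-(X_j-z)_+.\tag{10}$$

Corrected fractions and gains are both nondecreasing. Hence the sum in (10) grows by at most $f_j(X_j-X_{j-1})$ from index $j-1$ to index $j$, and

$$\sum_{i\le j}x_{ij}f_i\le\sum_{i\le j}(X_i-X_{i-1})f_i.$$

Set $v_i=\min\{X_i,z\}-\min\{X_{i-1},z\}$. The numbers $X_i-X_{i-1}-v_i$ are nonnegative, and their sum over $i\le j$ is $(X_j-z)_+$. Since $f_i\le1$, expression (10) is at most the first bound in (9). That bound is nonnegative, so it also holds after clipping. Moreover, $\sum v_i\le z$.

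For the late budgets, start from $\mathcal E$ and consider the uncorrected sets, which grow with $j$. Leaving $P$, $T_j$ and $S_j$ uncorrected has effects

$$(1,-1),\qquad(f'_j-1,\ f'_j+1),\qquad(-1-f_j,\ 1-f_j).$$

This is the same construction with the groups exchanged. The uncorrected fraction of $P$ is at most $1-z$ at every late budget. We obtain the second bound with $\sum v_i'\le1-z$.

The early argument used only nestedness and an upper bound on the number of corrections. This proves the last assertion. □

For $Y_j=\sum_{i\le j}v_if_i$, summation by parts gives

$$\sum_{j=1}^kv_j=\sum_{j<k}Y_j\Big(\frac1{f_j}-\frac1{f_{j+1}}\Big)+\frac{Y_k}{f_k}.\tag{11}$$

All coefficients are nonnegative, and the last is positive. The same identity holds on the late side.

### D.3 Lower Bounds in Theorems 2 and 4

The case $\alpha=\beta=0$ is trivial. Otherwise choose $D>0$, with $D\le\alpha$ if $k>0$ and $D\le\beta$ if $k'>0$. Suppose that

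$$k\big(1-(D/\alpha)^{1/k}\big)+k'\big(1-(D/\beta)^{1/k'}\big)\ge1,\tag{12}$$

where an empty side contributes zero. Take $f_j=D(\alpha/D)^{j/k}$ and $f'_j=D(\beta/D)^{j/k'}$. Choose $R$ and $\zeta$ so that all error terms in Lemma 7 are at most $\varepsilon$.

If an order had regret below $D-\varepsilon$, then (9) would give $Y_j>f_j-D$ at every early budget. For $k>0$, with $f_0=D$, identity (11) would imply

$$\sum_jv_j>\sum_{j=1}^k\frac{f_j-f_{j-1}}{f_j}=k\big(1-(D/\alpha)^{1/k}\big).$$

The late side is analogous. By (12), the total weight would exceed one, contradicting Lemma 7. The regret is therefore at least $D-\varepsilon$.

It remains to choose the parameters.

- The choice $k=m$, $k'=0$, $D=c_m\alpha$ gives equality in (12). The mirror choice gives $c_m\beta$. As $m\to\infty$, these approach $\alpha/e$ and $\beta/e$.
- If $\alpha=\beta$ and $m$ is even, the choice $k=k'=m/2$, $D=\sqrt{c_m}\,\alpha$ gives equality.
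- If $\sqrt{\alpha\beta/e}$ is the largest term in (7), it is at most $\min\{\alpha,\beta\}$. Take any positive $D<\sqrt{\alpha\beta/e}$ and let $k=k'\to\infty$. The left side of (12) tends to $\ln(\alpha\beta/D^2)>1$.

These cases prove Theorem 2.

For Theorem 4(b), take $\alpha=1$, $\beta=0$, $k=m$, $k'=0$ and $D=c_m$. Apply the last assertion of Lemma 7, choosing $R$ and $\zeta$ so that $\gamma\eta_j\le\varepsilon$. Since $W_j^\star\ge f_j$, the same contradiction follows. □

### D.4 Lower Bound in Theorem 3

Let $m\ge3$, $\ell=\lceil\ln m\rceil$ and $R=m\ell^2$. Use the construction with

$$\alpha=1,\quad\beta=0,\quad k=m,\quad k'=0,\quad f_j=\ell^{\,j-m},\quad\zeta=\frac{f_1}{m\ell}.$$

Then $\eta_j\le3f_j/(m\ell)$. Every set of errors is a prefix of some order, so Lemma 7 gives

$$f_j\le F_j\le f_j\big(1+3/(m\ell)\big)\le\ell f_j.$$

Together with $F_0=0$ and $F_m=F_{m+1}=1$, this shows that the frontier is nondecreasing.

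Suppose a randomized order secures a share $c$ of the optimal gain at every budget. Then $Y_j\ge(c-3/(m\ell))f_j$, and (11) yields

$$1\ge\Big(c-\frac3{m\ell}\Big)\Big((m-1)\Big(1-\frac1\ell\Big)+1\Big).$$

Hence $c\le(1+o(1))/m$. The budget ratio is at most $R^m$. The largest $m$ with $(m\ell^2)^m\le\Lambda$ is $(1+o(1))\ln\Lambda/\ln\ln\Lambda$, which completes the proof. □
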